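# Separating the LS Method from the Modified LS Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Liu-Storey (LS) method and its modification VLS satisfy the same global convergence theorem under the Grippo-Lucidi line search. We ask what the modification gains, and answer for convex functions that have a Lipschitz gradient and a minimizer. For all line search parameters, the VLS iterates converge to a minimizer (weakly in Hilbert space), and the error in function value is $o(1/k)$. Any positive proportion of the LS formula destroys both guarantees. For each such mixture, all line search parameters and each $\varepsilon\in(0,1)$, we construct a function of this class on $\ell^2$ for which the iterates have norm at least $ck^{(1-\varepsilon)/2}$ and the error is at least $ck^{-\varepsilon}$. The example for LS also applies to the Polak-Ribière and Hestenes-Stiefel formulas, and its first $K$ iterations can be realized in dimension $O(\log K)$.

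**Keywords:** Convex Optimization, Conjugate Gradient Method, Grippo-Lucidi Line Search, Convergence of Iterates, Worst-Case Rate

## 1. Introduction

The purpose of this paper is to find a guarantee that the modified LS method of Liu and Zheng [1] has and the original LS method lacks.

We study the problem $\min_{x\in H}f(x)$, where $H$ is $R^n$ or a real Hilbert space with inner product $x^Ty$, and $f$ has gradient $g$. With $g_k=g(x_k)$, a conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.1}$$

The formula of Liu and Storey [2] and the modification in [1] are

$$\beta_k^{LS}=-\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^Tg_{k-1}},\qquad \beta_k^{VLS}=-\frac{g_k^T(g_k-t_kg_{k-1})}{d_{k-1}^Tg_{k-1}},\qquad t_k=\frac{\|g_k\|}{\|g_{k-1}\|}.\tag{1.2}$$

The factor $t_k$ goes back to [3,4], and it makes $\beta_k^{VLS}\ge0$. The Grippo-Lucidi line search [5] has parameters $\delta,\tau>0$, $\rho\in(0,1)$ and $0<c_1<1<c_2$. It takes for $\alpha_k$ the largest of the numbers $\rho^j\tau|g_k^Td_k|/\|d_k\|^2$, $j=0,1,\dots$, such that

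$$f(x_{k+1})-f(x_k)\le-\delta\alpha_k^2\|d_k\|^2,\tag{1.3}$$

$$-c_2\|g_{k+1}\|^2\le g_{k+1}^Td_{k+1}\le-c_1\|g_{k+1}\|^2.\tag{1.4}$$

It is proved in [1] that $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz. That proof never uses the sign of $\beta_k^{VLS}$, and it applies equally to $\beta_k^{LS}$. Does the modification then matter at all under this line search? To compare the two formulas we join them by a segment:

$$\beta_k^\lambda=(1-\lambda)\beta_k^{VLS}+\lambda\beta_k^{LS}=\frac{\|g_k\|^2-h(t_k)\,g_k^Tg_{k-1}}{-d_{k-1}^Tg_{k-1}},\tag{1.5}$$

where $0\le\lambda\le1$ and $h(t)=\lambda+(1-\lambda)t$. We prove that, on $\ell^2$, the iterates are bounded for every starting point and every convex function with a Lipschitz gradient and a minimizer if and only if $\lambda=0$.

The closest earlier results on the sign of $\beta_k$ concern nonconvex functions. Powell [6] showed that the Polak-Ribière method can cycle with exact line searches. Gilbert and Nocedal [7] proved convergence of its nonnegative truncation under Wolfe and sufficient descent conditions, and Dai et al. [8] showed that the sign restriction cannot be relaxed there. The search of [5] excludes such failures without restricting the sign. Our example is built on a six-step pattern, as one of Powell's is, but its objective is convex and its gradients tend to zero.

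For convex functions, convergence of the iterates is known for steepest descent with Armijo-type steps [9], and for inertial methods with suitably bounded momentum coefficients [10]. It can fail for steepest descent with exact line search [11]. Worst-case rates of conjugate gradient methods on strongly convex functions are studied in [12]. We use the idea of [10] of writing a recursion for the increments of the squared distance to a minimizer. Here the momentum coefficient may exceed one, so a different argument is needed to control that recursion.

Section 2 treats the modified method. Section 3 constructs the counterexample for $\lambda>0$, and Section 4 draws consequences for other formulas and for finite dimensions.

## 2. Convergence of the Modified Method

We replace the bounded level set of [1] by the following hypothesis.

**Assumption (C):** The function $f:H\to R$ is convex and differentiable, its gradient is Lipschitz on $H$ with constant $L>0$, and it attains its minimum $f^*$.

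Put $E_k=f(x_k)-f^*$ and $\sigma_k=\|x_{k+1}-x_k\|$. If some $g_k$ vanishes, the method stops at a minimizer. The estimates below also hold for such a finite run, and we write them for an infinite one. In this section, constants depend only on $L$ and the line search parameters.

Since $\|g_k-t_kg_{k-1}\|\le2\|g_k-g_{k-1}\|$, every formula (1.5) satisfies

$$|\beta_k|\le\frac{2\|g_k\|\,\|g_k-g_{k-1}\|}{|d_{k-1}^Tg_{k-1}|}.\tag{2.1}$$

The first lemma is essentially contained in [1].

**Lemma 2.1.** Let Assumption (C) hold, and use the Grippo-Lucidi line search with a formula satisfying (2.1). Then every search terminates, and there is a constant $A\ge1$ with

$$A^{-1}\le\alpha_k\le A,\qquad|\beta_k|\le A,\qquad\|g_k\|\le A\sigma_k.$$

**Proof.** Suppose inductively that $g_k^Td_k<0$, and consider a trial steplength $r|g_k^Td_k|/\|d_k\|^2$. By (2.1),

$$\|\beta_{k+1}d_k\|\le2Lr\|g_{k+1}\|.$$

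Thus (1.4) holds when $2Lr\le\min(1-c_1,c_2-1)$. The descent lemma gives (1.3) when $r\le2/(L+2\delta)$. So the accepted $r$ lies between a positive constant and $\tau$. It follows that

$$c_1\|g_k\|\le\|d_k\|\le(1+2L\tau)\|g_k\|,\qquad\|g_{k+1}\|\le(1+L\tau)\|g_k\|.$$

Together with (1.4), these inequalities give all three bounds. ∎

The next lemma shows that convexity forces the steps to become small.

**Lemma 2.2.** Under the hypotheses of Lemma 2.1, let $\gamma=\min(1,\delta^2/A^2)$. Then

$$\sigma_k^2\le2\delta^{-1}E_p\,(k-p+1)^{-\gamma}\qquad(p\le k).$$

**Proof.** Fix $k$. For $p\le j\le k$ put $W_j=\sum_{i=j}^k\sigma_i^2$. By (1.3), convexity and the Cauchy-Schwarz inequality,

$$\delta W_j\le f(x_j)-f(x_{k+1})\le\|g_j\|\,\|x_j-x_{k+1}\|\le A\sigma_j\sqrt{(k-j+1)W_j}.$$

Hence $\sigma_j^2\ge\gamma W_j/(k-j+1)$. Since $W_{j+1}=W_j-\sigma_j^2$, we get

$$\sigma_k^2=W_k\le W_p\prod_{i=2}^{k-p+1}\Big(1-\frac\gamma i\Big)\le2W_p(k-p+1)^{-\gamma}.$$

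Finally, $W_p\le E_p/\delta$ by (1.3). ∎

For $y\in H$ define

$$b_k(y)=\frac{\|x_{k+1}-y\|^2-\|x_k-y\|^2}{2\alpha_k}=d_k^T(x_k-y)+\frac{\sigma_k^2}{2\alpha_k}.$$

We have $d_{k-1}^T(x_k-y)=b_{k-1}(y)+\sigma_{k-1}^2/(2\alpha_{k-1})$. Therefore (1.1), convexity and Lemma 2.1 give, for $k\ge2$,

$$b_k(y)\le\beta_kb_{k-1}(y)-\big(f(x_k)-f(y)\big)+\tfrac12A^2(\sigma_{k-1}^2+\sigma_k^2).\tag{2.2}$$

Fix a minimizer $z$, and put $r_k=\|x_k-z\|$. The following lemma is the only place where the sign of $\beta_k$ is used.

**Lemma 2.3.** Under the hypotheses of Lemma 2.1, suppose that all $\beta_k\ge0$. Let $\sigma_k\le\sigma$ and $E_k\ge E>0$ for $p\le k\le q$. If $\xi=A^2\sigma^2/E\le1/4$, then

$$\sum_{k=p}^q(r_{k+1}-r_k)^+\le4\xi r_p+\sigma.$$

**Proof.** For $p<k\le q$, inequality (2.2) yields the implication

$$f(x_k)-f(y)\ge A^2\sigma^2\ \text{ and }\ b_k(y)>0\quad\Longrightarrow\quad b_{k-1}(y)>0.\tag{2.3}$$

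Let $l$ be the last index in $[p,q]$ with $b_l(z)>0$. If there is none, the sum is zero. By (2.3) with $y=z$, we have $r_p<\dots<r_{l+1}$, so the sum equals $r_{l+1}-r_p$.

Now take $y=(1-\xi)x_l+\xi z$. For $k\le l$, convexity gives

$$f(y)\le f(x_l)-\xi E\le f(x_k)-A^2\sigma^2.$$

The function $b_l$ is affine and is positive at $x_l$ and at $z$, so $b_l(y)>0$. By (2.3), $b_k(y)>0$ for all $p\le k\le l$. Hence $\|x_p-y\|\le\|x_l-y\|=\xi r_l$, and

$$(1-\xi)r_l=\|y-z\|\le r_p+\xi r_l.$$

Thus $r_l\le r_p/(1-2\xi)\le(1+4\xi)r_p$. Since $r_{l+1}\le r_l+\sigma$, the lemma follows. ∎

**Theorem 2.1.** Let Assumption (C) hold. Use the Grippo-Lucidi line search with $\beta_k^{VLS}$, or with any nonnegative formula satisfying (2.1). There is a constant $C$, depending only on $L,\delta,\tau,\rho,c_1,c_2$, such that for every minimizer $z$,

$$\sup_k\|x_k-z\|\le C\|x_1-z\|,\qquad\sum_{k\ge1}E_k\le C\|x_1-z\|^2.$$

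In particular, $E_k\le C\|x_1-z\|^2/k$ and $E_k=o(1/k)$. The sequence $x_k$ converges weakly to a minimizer, and hence in norm when $H=R^n$.

**Proof.** Divide the indices into the intervals

$$I_j=\{k:\ 2^{-j-1}E_1<E_k\le2^{-j}E_1\},\qquad j\ge0.$$

Put $M_j=\lceil M2^{j/2}\rceil$ and $\xi_j=4A^2\delta^{-1}M_j^{-\gamma}$, where the constant $M\ge1$ is so large that $\sum_j\xi_j\le1/8$.

By (1.3), the first $M_j$ steps of $I_j$ have total length at most $(M_j2^{-j}E_1/\delta)^{1/2}$. By Lemma 2.2, its remaining steps satisfy $\sigma_k^2\le2^{1-j}E_1\delta^{-1}M_j^{-\gamma}$. So Lemma 2.3 applies, with $\xi=\xi_j$, to any finite interval of these remaining steps.

Let $P_K=\sum_{k<K}(r_{k+1}-r_k)^+$. Summing over $j$, we obtain a constant $C'$ with

$$P_K\le C'\sqrt{E_1}+\tfrac12\max_{k\le K}r_k\le C'\sqrt{E_1}+\tfrac12(r_1+P_K).$$

As $E_1\le Lr_1^2/2$, the numbers $P_K$ are bounded by a constant times $r_1$. This proves the first estimate and shows that $r_k$ converges.

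It also bounds $\sum_k(r_{k+1}^2-r_k^2)^+$ by a constant times $r_1^2$. The sum of the negative parts exceeds this sum by at most $r_1^2$. Hence $\sum_k|b_k(z)|$ is at most a constant times $r_1^2$. From (2.2),

$$E_k\le A|b_{k-1}(z)|+|b_k(z)|+\tfrac12A^2(\sigma_{k-1}^2+\sigma_k^2).$$

Since $\sum_k\sigma_k^2\le E_1/\delta$, the second estimate follows. The rates follow because $E_k$ is decreasing.

Every weak cluster point is a minimizer, by weak lower semicontinuity of $f$. Also $\|x_k-z\|$ converges for every minimizer $z$. By Opial's lemma [13], these two facts imply weak convergence to a minimizer. ∎

## 3. Divergence When the LS Term Is Present

We prescribe the iterates, gradients and function values, and then obtain $f$ from the extension theorem of Azagra and Mudarra. For finite sets, see also [15].

**Lemma 3.1 [14].** Let $(x_i,\hat g_i,F_i)$ be any family in $H\times H\times R$ such that, for some $L'>0$ and all $i,k$,

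$$F_k-F_i-\hat g_i^T(x_k-x_i)\ge\frac1{2L'}\|\hat g_i-\hat g_k\|^2.\tag{3.1}$$

Then there is a convex function $F$ on $H$ with Lipschitz gradient such that $F(x_i)=F_i$ and $\nabla F(x_i)=\hat g_i$ for all $i$.

The next lemma provides a periodic pattern of the recursion. Every gradient in it has a positive component along a vector $w$, yet a full period makes no progress along $-w$.

**Lemma 3.2.** Let $\lambda\in(0,1]$ and $\eta>0$. There are positive numbers $\Omega$ and $\pi_j=\pi_{j+3}$ with the following property. For all small $a\ge0$ there are orthonormal $v,w\in R^5$, a number $\chi\in[\frac12,1]$, and 6-periodic sequences $G_j,S_j\in R^5$ $(j\in Z)$ whose norms do not depend on $a$, such that, with

$$y_1=0,\qquad y_{j+1}=y_j+S_j,\qquad D_j=\frac{\|G_j\|^2}{\|S_j\|^2}S_j,$$

the following statements hold.

1) $G_j^TS_j=-\|S_j\|^2\le-1$, $D_1=-G_1$, and $D_j=-G_j+\beta_jD_{j-1}$. Here $\beta_j$ is formula (1.5) evaluated at $G_j,G_{j-1},D_{j-1}$, and $\beta_j\ge-\eta$.

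2) $G_j^Tv=-a$, $\ G_j^Tw=\chi\pi_j$, $\ |S_j^Tv|\le2a$, and $y_{j+6}=y_j+\Omega av$.

3) $G_j^T(y_k-y_j)\le0$ for $j-5\le k<j$.

**Proof.** *The first three steps.* Let $m$ be large, $T=m^{3/2}$ and $\omega=1/(m^2+1)$. Limits in this proof refer to $m\to\infty$. Put

$$u_1=\frac{6m^2}{T\,h\big(2m/\sqrt{1+T^2}\big)}=O(\sqrt m),\qquad u_2=\sqrt{4m^2-u_1^2}\sim2m.$$

In $R^3\subset R^5$ define

$$\begin{aligned}
G_1&=(-1,-1/T,0),&G_2&=(-1,T,0),&G_3&=(0,u_1,u_2),\\
S_1&=(1,1/T,0),&S_2&=(1,0,0),&S_3&=-\omega(2m^2,u_1,u_2).
\end{aligned}$$

Then $G_j^TS_j=-\|S_j\|^2\le-1$ and

$$G_2^TS_1=G_3^TS_2=0.\tag{3.2}$$

Also $D_1=-G_1$, $D_2=(1+T^2)S_2$ and $D_3=-G_3-2m^2S_2$. Formula (1.5) gives

$$\beta_2=T^2,\qquad\beta_3=\frac{4m^2-6m^2}{1+T^2}\to0.$$

Thus the recursion in 1) holds for $j=2,3$, and $\beta_3\ge-\eta$ for large $m$. The sum of the three steps is

$$V=(2\omega,\ 1/T-\omega u_1,\ -\omega u_2).$$

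*The reflection.* Put

$$Q=\frac{\|G_1\|^2}{h(\|G_1\|/(2m))}+G_1^TG_3\to\frac1\lambda,\qquad\pi_1=\frac45,\qquad\pi_3=\frac{5Q}8,$$

so that $2\pi_1\pi_3=Q$. Define $\nu\in R^3$ by

$$\nu_1=-\frac{\pi_1+\omega\pi_3}{1-2\omega},\qquad\nu_2=\omega T(\pi_3-2\nu_1),\qquad\nu_3=\frac{\pi_3-u_1\nu_2}{u_2}.$$

Substitution gives $G_1^T\nu=\pi_1$, $G_3^T\nu=\pi_3$ and $V^T\nu=0$. Put $\pi_2=G_2^T\nu=-\nu_1+T\nu_2>0$. Since $\nu\to(-\frac45,0,0)$, we may assume $\|\nu\|<1$.

The vectors $G_1,G_2,G_3$ form a basis of $R^3$. Let $\zeta\in R^3$ solve $G_j^T\zeta=-1$ for $j=1,2,3$, and put $\chi=\sqrt{1-2a^2/Q}$. For small $a$, the Gram matrix $\Gamma$ of $a\zeta$ and $\chi\nu$ satisfies $\Gamma\prec I$. Append the two columns of $(I-\Gamma)^{1/2}$ to these two vectors. This gives orthonormal $v,w\in R^5$ that depend continuously on $a$.

Let $R=2vv^T+2ww^T-I$, an orthogonal involution fixing $v$ and $w$. Extend the sequences by $G_{j+3}=RG_j$ and $S_{j+3}=RS_j$. Then

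$$G_4^TG_3=2a^2+2\chi^2\pi_1\pi_3-G_1^TG_3=\frac{\|G_4\|^2}{h(\|G_4\|/\|G_3\|)}.\tag{3.3}$$

Hence $\beta_4=0$, which agrees with $D_4=RD_1=-G_4$. Statement 1) now follows by symmetry.

We have $S_1=-G_1$, $S_2=-(T^2G_1+G_2)/(1+T^2)$ and $S_3=-\omega G_3-2m^2\omega S_2$. Their inner products with $v$ are therefore $a$, $a$ and $(1-2m^2)\omega a$, with sum $3\omega a$. As $V^Tw=0$, six consecutive steps add up to $V+RV=6\omega av$. This proves 2), with $\Omega=6\omega$.

*The inequalities.* By symmetry it suffices to prove 3) for $j=1,2,3$. The pairs $(j,k)=(2,1)$ and $(3,2)$ give equality for every $a$, by (3.2). We show that all other inequalities are strict at $a=0$, so that they persist for small $a$.

At $a=0$ the points $y_k$ are 6-periodic, with $y_4=V$, $y_5=V+RS_1$ and $y_6=-RS_3$. For $1\le j,k\le3$,

$$G_j^TRS_k=2\pi_j\nu^TS_k-G_j^TS_k,\qquad\nu^TS_1=-\pi_1,\qquad\nu^TS_3=\pi_1-\nu_1\to\tfrac85.$$

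For $j=1$, the products $G_1^Ty_2$ and $G_1^Ty_3$ are negative. For large $m$, so are

$$G_1^Ty_4=-\omega(2-u_1/T)-T^{-2},\qquad G_1^Ty_5\to1-\tfrac{32}{25},\qquad G_1^Ty_6\to2-\tfrac{64}{25}.$$

For $j=2$, we have $G_2^Ty_2=0$. The next three increments are

$$G_2^TS_2=-1,\qquad G_2^TS_3=\omega(2m^2-Tu_1)<0,\qquad G_2^TRS_1=-2\pi_1\pi_2<0.$$

Also $G_2^Ty_6=G_2^TS_3-2\pi_2\nu^TS_3<0$.

For $j=3$, we have $G_3^Ty_3=u_1/T>0=G_3^Ty_1$. The next two increments are $G_3^TS_3<0$ and $G_3^TRS_1=-G_3^TG_4$, which is negative by (3.3). Also $G_3^Ty_6=G_3^TS_3-2\pi_3\nu^TS_3<0$.

Fixing a sufficiently large $m$ completes the proof. ∎

We now chain ever longer copies of this pattern. Each copy moves in a new coordinate direction and makes no net progress in undoing the displacement of the previous copy.

**Theorem 3.1.** Fix any parameters of the Grippo-Lucidi line search, and let $\lambda\in(0,1]$, $\varepsilon\in(0,1)$ and $\eta>0$. There are a function $f$ on $\ell^2$ satisfying Assumption (C) for some $L$, with a minimizer at $0$, a point $x_1$, and $c>0$ such that the method with $\beta_k=\beta_k^\lambda$ satisfies

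$$\|x_k\|\ge c\,k^{(1-\varepsilon)/2},\qquad f(x_k)-f^*\ge c\,k^{-\varepsilon}\qquad(k\ge1).\tag{3.4}$$

Along this run, $\beta_k\ge-\eta$ and $g_k^Td_k=-\|g_k\|^2$.

**Proof.** Take the pattern of Lemma 3.2. We use two small numbers $\kappa,a\in(0,\frac12]$, fixing $\kappa$ in Step 2 and $a$ in Steps 3 and 4. In Steps 1 and 2, the positive constants $C$ and $c_0$ are independent of both. Put

$$\theta=\kappa a,\qquad N=\lfloor a^{-2}\rfloor,\qquad\Lambda=N\theta^2\in[\kappa^2/2,\kappa^2],$$

$$\bar\mu=\frac{\Omega a^2}{\sum_{j=1}^6\|S_j\|^2},\qquad\mu=\sqrt\rho\,\bar\mu.$$

Thus $\mu$, $\bar\mu$ and $\bar\mu-\mu$ are fixed positive multiples of $a^2$.

*Step 1: The data.* In $\ell^2$ choose orthonormal vectors $e_{-1},e_0,e_1,\dots$, and three-dimensional subspaces $Z_0,Z_1,\dots$ orthogonal to them and to each other. Choose $\psi\in(0,\pi/2)$ with

$$\chi(\pi_3\sin\psi-\pi_1\cos\psi)=\frac{\kappa\|G_1\|^2}{h(\theta\|G_1\|/\|G_6\|)}.\tag{3.5}$$

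Since $h\ge\lambda$ and $\chi\ge\frac12$, a solution exists for small $\kappa$. It tends to $\arctan(\pi_1/\pi_3)$ as $\kappa\to0$, uniformly in $a$. We may therefore assume

$$\chi\pi_j\sin\psi\ge c_0,\qquad\chi\pi_j\cos\psi\ge c_0\qquad\text{for all }j.$$

For $p\ge0$, let $U_p:R^5\to\ell^2$ be a linear isometry that maps $\{v,w\}^\perp$ onto $Z_p$ and satisfies

$$U_pv=e_p,\qquad U_pw=\cos\psi\,e_{p-1}-\sin\psi\,e_{p+1}.$$

Note that $U_pw\perp U_{p+1}w$. Define

$$X_p=\Omega a\sum_{q=-1}^{p-1}(N\theta)^qe_q.$$

*Phase $p$* consists of the following points, gradients, directions and steps, for $j=1,\dots,6N^p$:

$$x=X_p+\theta^pU_py_j,\qquad\hat g=\theta^pU_pG_j,\qquad\hat d=\theta^pU_pD_j,\qquad s=\theta^pU_pS_j.$$

It splits into $N^p$ *cycles* of six steps, each with displacement $\Omega a\theta^pe_p$. Its last step therefore ends at $X_{p+1}$. List the phases consecutively as $(x_k,\hat g_k,\hat d_k,s_k)_{k\ge1}$, so that $x_{k+1}=x_k+s_k$.

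Put $\Delta_k=\mu\|s_k\|^2$ at the last step of each phase, and $\Delta_k=\bar\mu\|s_k\|^2$ at all other steps. Let $F_k=\sum_{i\ge k}\Delta_i$. A cycle of phase $p$ lowers $F_k$ by an amount between $\sqrt\rho\,\Omega a^2\theta^{2p}$ and $\Omega a^2\theta^{2p}$. So the value $\Phi_p$ of $F_k$ at the start of phase $p$ satisfies

$$\sqrt\rho\,\Omega a^2\Lambda^p\le\Phi_p\le2\Omega a^2\Lambda^p.\tag{3.6}$$

We add one more triple, $(x_\infty,\hat g_\infty,F_\infty)=(0,0,0)$.

If $i$ lies in phase $p$ and $k$ in phase $q\ne p$, then

$$|\hat g_i^Ts_k|\le C\kappa a^2\theta^{2\min(p,q)}.\tag{3.7}$$

For $|p-q|\ge2$ this follows from $\theta^2=\kappa^2a^2$. For $|p-q|=1$, only products of a $v$-component with a $w$-component contribute to $(U_pG_j)^TU_qS_l$. These are $O(a)$ by statement 2), and the extra factor $\theta$ gives (3.7).

*Step 2: The interpolation inequalities.* Put

$$\ell_i(x)=F_i+\hat g_i^T(x-x_i),\qquad B_{ik}=F_k-\ell_i(x_k).$$

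When $i$ and $k$ are finite, let $p$ and $q$ be their phases.

(a) *The case $q=p$.* Define $\varphi_1=0$ and $\varphi_{j+1}=\varphi_j-\bar\mu\|S_j\|^2$ for $j\in Z$. By statement 2), the quantity

$$\varphi_l-\varphi_j-G_j^T(y_l-y_j)$$

is 6-periodic in $l$. It vanishes if $l\equiv j\pmod6$. Otherwise we may take $j-5\le l<j$, and statement 3) shows that it is at least $\bar\mu$. Hence either $\hat g_i=\hat g_k$ and $B_{ik}=0$, or $B_{ik}\ge\bar\mu\theta^{2p}$.

(b) *The case $q<p$.* By (a), the gap $B_{il}$ is nonnegative when $l$ starts phase $p$. For an index $l$ in a phase $q'<p$, inequality (3.7) gives

$$B_{il}-B_{i,l+1}=\Delta_l+\hat g_i^Ts_l\ge(\mu-C\kappa a^2)\theta^{2q'}\ge\tfrac12\mu\theta^{2q'}$$

when $\kappa$ is small. Hence $B_{ik}\ge\frac12\mu\theta^{2q}$.

(c) *The case $q>p$.* Because of the reduced decrease at the last step of phase $p$, the computation in (a) shows that the gap at $X_{p+1}$ is at least $(\bar\mu-\mu)\theta^{2p}$.

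Each cycle of phase $p+1$ lowers $F_k$ by at most $\Omega a^2\theta^{2p+2}$. Since $\hat g_i^Te_{p+1}\le-c_0\theta^p$, it lowers $\ell_i$ by at least

$$c_0\Omega a\theta^{2p+1}\ge2\Omega a^2\theta^{2p+2}$$

when $\kappa$ is small. Over the whole phase, $\ell_i$ therefore falls by at least $2\Omega a^2\Lambda^{p+1}\ge\Phi_{p+1}$, which covers all the remaining decrease of $F_k$. Complete cycles of later phases leave $\ell_i$ unchanged, because $\hat g_i\perp e_{q'}$ for $q'\ge p+2$.

So the gap is at least $(\bar\mu-\mu)\theta^{2p}$ at the start of every cycle after phase $p$. The point $x_k$ is at most five steps beyond such a start. By (3.7) and the definition of $\Delta_k$, each of these steps changes the gap by at most $C\kappa a^2\theta^{2p}$. For small $\kappa$ we obtain $B_{ik}\ge\frac12(\bar\mu-\mu)\theta^{2p}$.

(d) *The origin.* First, $B_{\infty k}=F_k\ge\mu\theta^{2q}$. Next, $\ell_i(X_p)\le\Phi_p$ by (a). Since $N\theta\le\kappa/a$, we also have

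$$\hat g_i^TX_p\ge c_0\theta^p\,\Omega a(N\theta)^{p-1}\ge\frac{c_0}{\kappa}\,\Omega a^2\Lambda^p.$$

For $\kappa\le c_0/3$, this and (3.6) give

$$B_{i\infty}=\hat g_i^TX_p-\ell_i(X_p)\ge\Omega a^2\Lambda^p\ge\Omega a^2\theta^{2p}.$$

Fix $\kappa$ satisfying all these requirements, none of which depends on $a$. Gradients in phase $p$ have norm at most $C\theta^p$. Hence (a)-(d) imply (3.1) with a single constant $L'=C/a^2$. Lemma 3.1 supplies a convex function $F$ with Lipschitz gradient that matches all the data. In particular, $F(0)=0$ is its minimum.

*Step 3: The method follows the data.* Choose $a$ so that $\mu=\delta\tau\rho^J$ for an integer $J\ge0$. Such values of $a$ can be arbitrarily small. Put $f=F/(\tau\rho^J)$ and start at $x_1=X_0$. We show by induction that the method produces the points $x_k$, with

$$g_k=\hat g_k/(\tau\rho^J),\qquad d_k=\hat d_k/(\tau\rho^J).$$

Formula (1.5) is unchanged by this common scaling. Within a phase, the prescribed directions obey (1.1) by statement 1). If $k$ starts phase $p+1$, then (3.5) gives

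$$\hat g_k^T\hat g_{k-1}=\theta^{2p+1}a\chi(\pi_3\sin\psi-\pi_1\cos\psi)=\frac{\|\hat g_k\|^2}{h(t_k)}.$$

So $\beta_k=0$, which agrees with $\hat d_k=-\hat g_k$.

It remains to check the line search. By statement 1), its trial points are $x_k+rs_k$ with $r=\rho^{j-J}$, $j\ge0$, and (1.3) reads

$$F(x_k)-F(x_k+rs_k)\ge\mu r^2\|s_k\|^2.$$

If $j<J$, then $r\ge1/\rho>\bar\mu/\mu$. By convexity the left side is at most

$$r\Delta_k\le r\bar\mu\|s_k\|^2<\mu r^2\|s_k\|^2,$$

so the trial is rejected. If $j=J$, then (1.3) holds because $\Delta_k\ge\mu\|s_k\|^2$, and (1.4) holds because $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$. This completes the induction, and all $\beta_k\ge-\eta$.

*Step 4: The rates.* Take $J$ so large that $N^{-\varepsilon}\le\kappa^2/2$. Then $\Lambda\ge N^{-\varepsilon}$ and $(N\theta)^2=N\Lambda\ge N^{1-\varepsilon}$. An index $k$ in phase $p$ satisfies $N^{p-1}\le k\le12N^p$. By (3.6),

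$$F_k\ge\Phi_{p+1}\ge\sqrt\rho\,\Omega a^2N^{-2\varepsilon}k^{-\varepsilon}.$$

For $p\ge1$, the $e_{p-2}$-coordinate of $x_k$ equals $\Omega a(N\theta)^{p-2}$. Therefore

$$\|x_k\|\ge\Omega a(N\theta)^{-2}(k/12)^{(1-\varepsilon)/2}.$$

The six points of phase $0$ are nonzero, since $F_k>0$. This proves (3.4). ∎

## 4. Comparison of the Methods

Theorems 2.1 and 3.1 answer the question of the introduction, and they also settle how far the LS formula must be truncated. The line search parameters in this section are arbitrary but fixed.

**Corollary 4.1.** Call a formula *stable* if, with the Grippo-Lucidi line search, it produces bounded iterates for every starting point and every $f$ on $\ell^2$ satisfying Assumption (C).

1) For $0\le\lambda\le1$, the formula $\beta_k^\lambda$ is stable if and only if $\lambda=0$.

2) For $\eta\ge0$, the formula $\max\{\beta_k^{LS},-\eta\}$ is stable if and only if $\eta=0$.

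3) The Polak-Ribière and Hestenes-Stiefel formulas

$$\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}$$

are not stable, and they admit runs satisfying (3.4) for every $\varepsilon\in(0,1)$.

**Proof.** The stable cases are covered by Theorem 2.1, and the rest of 1) is Theorem 3.1. In that theorem all longer trial steps are rejected by (1.3), which does not involve $\beta_{k+1}$. It therefore suffices to check that the remaining formulas agree with $\beta_k^{LS}$ along the run for $\lambda=1$.

For the truncation this follows from $\beta_k\ge-\eta$. For Polak-Ribière it follows from $g_k^Td_k=-\|g_k\|^2$. The Hestenes-Stiefel denominator is positive by (3.1), since consecutive gradients differ. Whenever the numerator is nonzero, (3.2) gives $g_k^Td_{k-1}=0$, so this denominator equals that of LS. ∎

The separation also appears in the worst-case complexity under the hypotheses of [1].

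**Corollary 4.2.** Let $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$. There are $L,r,c>0$ with the following property. For every $K\ge2$ there is a convex function on $R^n$, $n=O(\log K)$, with $L$-Lipschitz gradient, bounded level sets and a minimizer at $0$, on which the method with $\beta_k^\lambda$, started at a suitable point of norm $r$, satisfies (3.4) for all $k\le K$. From the same point, the VLS method has error at most $Cr^2/k$, with $C$ independent of $K$.

**Proof.** In Theorem 3.1, the points $x_1,\dots,x_{K+1}$ belong to phases $0,\dots,P$, with $P\le1+\log_N(K+1)$. These points and their gradients lie in the span of $e_{-1},\dots,e_{P+1}$ and $Z_0,\dots,Z_P$, which has dimension $4P+6$.

Restrict $f$ to this span and add $\frac12\operatorname{dist}(x,B)^2$, where $B$ is a closed ball about $0$ containing the points. The level sets become bounded, and the Lipschitz constant grows by at most one. Step 3 used only convexity and the data at the iterates, so the run is unchanged. The last assertion is Theorem 2.1. ∎

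The growth exponent in (3.4) cannot exceed $1/2$, because (1.3) alone gives $\|x_k-x_1\|\le(kE_1/\delta)^{1/2}$. The Lipschitz constant in our examples is large, and it depends on $\lambda$, $\varepsilon$, $\eta$ and the line search parameters. We do not claim divergence for small $\tau L$ or in a fixed finite dimension, and we have not optimized the constant in Theorem 2.1.
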